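\documentclass[journal,onecolumn,letterpaper,11pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage{mathrsfs}

\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\bH}{{\sf H}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hyptest}{\underset{\bH_0}{\overset{\bH_1}{\gtrless}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Exact Min-Max Optimality of GLR and CUSUM Tests\\ for Locating a Data-Triggered Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a changepoint must be both detected and located, a weighted GLR test followed by the MAP estimator is optimum at every sample size, provided that the change time is drawn without regard to the data. Often, however, the observations themselves provoke the change. We let the past samples modify the prior probability of a change, in an unknown way, by a factor of at most $K$. For independent samples with continuously distributed likelihood ratios we solve the resulting min-max problem exactly, for every prior, sample size, false alarm level and $K$. The optimum detector is unique and is again a GLR test with deterministic weights, but the MAP estimator gives way to a recursive randomized rule. In the sequential version we prove that Lorden's worst-case delay of any stopping time is exactly the reciprocal of the best probability of locating the change that can be guaranteed against all triggering mechanisms. Finally, for i.i.d.\ samples, we show that CUSUM with a suitable randomized estimator is exactly min-max for joint detection and localization, for every $K$.
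\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{change} in a monitored system is frequently caused by the very quantity being monitored. A burst of strong vibrations can crack a structure, and a run of heavy traffic can bring down a link. In such cases the samples just before the change tend to resemble those after it. This helps us notice that something has happened, but it misleads us about when it happened. Our question is what becomes of the optimum joint detection/estimation scheme of Moustakides \cite{M09} when the data can trigger the change, through a mechanism that we do not know.

We begin with the two existing theories that this question connects. Samples $\chi_1,\chi_2,\ldots$ follow a nominal pdf $f_\infty$ up to and including time $\tau$, and an alternative pdf $f_0$ afterwards. We write $\ell_n$ for the likelihood ratio of the $n$th sample given the past, $L_k^n=\ell_{k+1}\cdots\ell_n$ with $L_k^k=1$, and $\cF_n$ for the $\sigma$-algebra generated by the first $n$ samples. The measure $\Pro_k$ corresponds to $\tau=k$, and $\Pro_\infty$ to no change.

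\textit{\underline{Retrospective detection and estimation}:}
From $N$ samples we must choose between $\bH_0$ (no change) and $\bH_1$ ($0\le\tau<N$), and in the second case report an estimate $\hat\tau$. Suppose that $\tau$ has a known prior $\{\pi_k\}$. By \cite{M09}, the probability of detecting the change and locating it exactly is maximized, under a false alarm constraint, by the weighted Generalized Likelihood Ratio (GLR) test and the MAP estimator
\begin{equation}
\max_{0\le k<N}\pi_kL_k^N\hyptest\lambda,\qquad \hat\tau=\arg\max_{0\le k<N}\pi_kL_k^N.
\label{eq:source}
\end{equation}
Other joint criteria are treated in \cite{MJTW}. Min-max versions are available for a deterministic unknown parameter, where a weighted GLR test again appears \cite{BH}, and for uncertain likelihoods, where the least favorable pdfs are computed numerically \cite{RFZ}. On localization alone we have the limit law of the maximum likelihood estimator \cite{Hinkley}, finite-sample min-max bounds \cite{Yadav}, and confidence sets after a sequential alarm \cite{SR}. None of these works lets the change react to the observations. Data-dependent changepoints are considered in \cite{Milbradt}, in an asymptotic setting.

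\textit{\underline{Sequential detection}:}
Here one selects a stopping time $T$ with $\Exp_\infty[T]\ge\gamma$ so as to minimize Lorden's delay \cite{Lorden}
\begin{equation}
\cJ(T)=\sup_{k\ge0}\esssup\Exp_k[(T-k)^+|\cF_k].
\label{eq:lorden}
\end{equation}
For i.i.d.\ samples the exact solution is the CUSUM rule \cite{M86}. Ritov \cite{Ritov} and Moustakides \cite{M08} explained \eqref{eq:lorden} as the delay under the worst data-dependent change mechanism. We borrow their model for the change time. Their results concern only the delay, and no estimate of $\tau$ is involved.

We obtain three exact results, which to our knowledge are new. Theorem~\ref{th:main} gives the finite-sample-size saddle point of the retrospective problem when the data can alter the prior by a factor of at most $K$. Theorem~\ref{th:identity} shows that $1/\cJ(T)$ is the min-max probability of locating the change after the alarm $T$. Theorem~\ref{th:cusum} shows that CUSUM solves the joint sequential problem for all $K$ at once, with only the estimator depending on $K$.

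\section{Combined Detection and Estimation of a Triggered Change}
As in \cite{M09}, the pdf of $X_1^n=[x_1,\ldots,x_n]^t$ under $\Pro_k$, $k<n$, is $f_\infty(X_1^k)f_0(X_{k+1}^n|X_1^k)$. We assume that $\Pro_0$ and $\Pro_\infty$ have the same null sets on every $\cF_n$. Two consequences will be used throughout:
\begin{equation}
\frac{d\Pro_k}{d\Pro_\infty}\Big|_{\cF_n}=L_k^n\quad(n\ge k),\qquad \Pro_k(\cdot|\cF_k)=\Pro_0(\cdot|\cF_k).
\label{eq:model}
\end{equation}
We speak of the \textit{independent case} if the samples are independent under each regime and no $\ell_n$ has atoms. If they are also identically distributed under each regime, we speak of the \textit{i.i.d.\ case}.

\subsection{Change Mechanisms}
At each time $k$, if the change has not yet occurred, it occurs with some probability $\eta_k(X_1^k)$. The joint density of $\tau=k$ and the data is then the $\Pro_k$-density multiplied by $\eta_k\prod_{j<k}(1-\eta_j)$. After scaling by a constant, any bounded nonnegative $\cF_k$-measurable variables $a_0,\ldots,a_{N-1}$ can serve as these multipliers, and the constant disappears when we condition on $\bH_1$. We therefore call the sequence $a=\{a_k\}$ a \textit{mechanism}.

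Given nominal weights $\pi_k>0$, not necessarily normalized, and $1\le K<\infty$, our uncertainty class is
\begin{equation}
\cA_K=\{a:~a_k\text{ is }\cF_k\text{-measurable and }\pi_k\le a_k\le K\pi_k\}.
\end{equation}
The choice $K=1$ is the model of \cite{M09}. Complete ignorance is represented by $\cA_\infty$, which contains all nonnegative adapted sequences for which the denominator of our performance measure is positive and finite.

\subsection{Min-Max Optimization Problem}
A detection/estimation structure is a collection $\cD=\{\delta,q_0,\ldots,q_{N-1}\}$ of functions of $X_1^N$. We decide $d=1$, that is $\bH_1$, with probability $\delta$, and then report $\hat\tau=k$ with probability $q_k$. An estimate counts as correct if $|\hat\tau-\tau|\le m$. The tolerance is $m=0$ unless we say otherwise, and $w=2m+1$. With
\begin{equation}
r_k=\Pro_k(d=1,~|\hat\tau-k|\le m\,|\,\cF_k),
\end{equation}
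the probability of correct detection/estimation under $\bH_1$ is
\begin{equation}
\cP(\cD,a)=\frac{\sum_{k=0}^{N-1}\Exp_\infty[a_kr_k]}{\sum_{k=0}^{N-1}\Exp_\infty[a_k]}.
\label{eq:perf}
\end{equation}
For $\alpha\in(0,1)$ our problem is
\begin{equation}
\sup_{\cD}\inf_{a\in\cA_K}\cP(\cD,a),\quad\text{subject to }\Exp_\infty[\delta]\le\alpha.
\label{eq:problem}
\end{equation}
When $K=\infty$ the infimum equals $\min_k\essinf r_k$, as we see by concentrating $a$ on a single time and a single event.

\subsection{Estimators with Prescribed Performance}
All our estimators have one form. At time $k$ we toss a coin whose success probability $h_k$ is $\cF_k$-measurable, the tosses being independent given the data. We retain the time $\theta$ of the \textit{last success}, with $\theta=-1$ if there is none. For $h_k=1/(k+1)$ this is reservoir sampling \cite{Vitter}. The next lemma tells us what such rules can achieve, for arbitrary dependent data. Its second part uses, in discrete time, the known construction of a random time with a given conditional survival process \cite{JS,LR}.

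\begin{lemma}\label{lem:coins}
Let $T\ge1$ be a stopping time and let $e_k\ge0$ be $\cF_k$-measurable, with $e_k=0$ on $\{T\le k\}$. Put $Y_k=\Exp_0[\sum_{i\ge0}e_{k+iw}|\cF_k]$ and $Y_k'=\Exp_0[Y_{k+1}|\cF_k]$, and consider the requirement
\begin{equation}
\Pro_k(|\hat\tau-k|\le m\,|\,\cF_k)\ge e_k\quad\text{for all }k\ge0.
\label{eq:target}
\end{equation}
(i) If some estimator satisfies \eqref{eq:target}, then $Y_k\le1$ for all $k$.

\noindent(ii) Suppose that $\Pro_0(T<\infty)=1$ and $Y_k'\le Y_k\le1$ for all $k$, the first inequality being automatic when $m=0$. Then \eqref{eq:target} is satisfied by $\hat\tau=(\theta-m)^+$, with coins
\begin{equation}
h_k=\frac{Y_k-Y_k'}{1-Y_k'},\qquad 0/0=0.
\end{equation}
This estimate is available at time $T$.
\end{lemma}

\begin{IEEEproof}
The events $\{|\hat\tau-k-iw|\le m\}$, $i\ge0$, are disjoint. By \eqref{eq:model} and \eqref{eq:target}, the $i$th of them has $\Pro_0(\cdot|\cF_k)$-probability at least $\Exp_0[e_{k+iw}|\cF_k]$. Summing over $i$ proves (i).

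For (ii), note that $h_k\in[0,1]$, that $Y_k=h_k=0$ on $\{T\le k\}$, and that $1-Y_k=(1-h_k)\Exp_0[1-Y_{k+1}|\cF_k]$. Iterating this relation and using bounded convergence,
\begin{equation}
1-Y_k=\Exp_0\Big[\prod_{j\ge k}(1-h_j)\Big|\cF_k\Big]=\Pro_0(\theta<k|\cF_k).
\end{equation}
Hence $\Pro_0(k\le\theta<k+w|\cF_k)=Y_k-\Exp_0[Y_{k+w}|\cF_k]=e_k$. On this event $|\hat\tau-k|\le m$, and \eqref{eq:model} gives \eqref{eq:target}.
\end{IEEEproof}

\section{Min-Max Detection/Estimation Scheme}\label{sec:main}
Consider the independent case with $K<\infty$. Our scheme has two parameters, a threshold $\lambda\ge0$ and a number $p>0$ which will turn out to be the value of \eqref{eq:problem}. Starting from $u_N(v)=\ind{v>\lambda}$, define for $k=N-1,\ldots,0$
\begin{align}
g_k(z)&=\Exp_0[u_{k+1}(z\ell_{k+1})],\label{eq:g}\\
b_k&=\min\{z\in[\pi_k,K\pi_k]:g_k(z)\ge p\},\label{eq:b}\\
h_k(v)&=\begin{cases}1,&v\le b_k,\\ p/g_k(v),&b_k<v\le K\pi_k,\\ 0,&v>K\pi_k,\end{cases}\label{eq:h}\\
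u_k(v)&=[1-h_k(v)]\,g_k(\max\{v,b_k\}),\label{eq:u}
\end{align}
with $b_k=K\pi_k$ if the set in \eqref{eq:b} is empty.

To see that this is well defined, suppose that $u_{k+1}$ is nondecreasing with values in $[0,1]$. Then so is $g_k$. Moreover $g_k$ is continuous on $(0,\infty)$, because $u_{k+1}$ has countably many jumps and $\ell_{k+1}$ has no atoms. Thus $b_k$ exists and $h_k\in[0,1]$. On the three ranges in \eqref{eq:h} the function $u_k$ equals $0$, $g_k-p$ and $g_k$ respectively, so it too is nondecreasing with values in $[0,1]$.

These computations are made off-line. The data enter through
\begin{equation}
V_0=0,\qquad Z_k=\max\{V_k,b_k\},\qquad V_{k+1}=Z_k\ell_{k+1},
\label{eq:V}
\end{equation}
which gives $V_N=\max_{k<N}b_kL_k^N$. We also define the mechanism
\begin{equation}
a_k^*=\min\{Z_k,K\pi_k\}.
\label{eq:lfm}
\end{equation}

\begin{theorem}\label{th:main}
In the independent case, for any $N$, $\{\pi_k\}$, $K\in[1,\infty)$ and $\alpha\in(0,1)$, there exist $\lambda,p>0$ such that
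\begin{equation}
\Pro_\infty(V_N>\lambda)=\alpha,\qquad
\Exp_\infty[V_N\ind{V_N>\lambda}]=p\sum_{k=0}^{N-1}\Exp_\infty[a_k^*].
\label{eq:calib}
\end{equation}
For any such pair, problem \eqref{eq:problem} has value $p$ and is solved by the following structure $\cD^*$.

{\it Step\,1}: Decide between the two hypotheses with the GLR test
\begin{equation}
\max_{0\le k<N}b_kL_k^N\hyptest\lambda.
\label{eq:glr}
\end{equation}

{\it Step\,2}: If $\bH_1$ is selected, report the time of the last success among coins with probabilities $h_k(V_k)$, $0\le k<N$.

The mechanism $a^*$ is least favorable: for all $a\in\cA_K$ and all $\cD$ that meet the false alarm constraint,
\begin{equation}
\cP(\cD,a^*)\le p\le\cP(\cD^*,a).
\label{eq:saddle}
\end{equation}
The detector of every solution of \eqref{eq:problem} coincides almost surely with \eqref{eq:glr}.
\end{theorem}

\begin{IEEEproof}
We first let $\lambda\ge0$ and $p>0$ be arbitrary and show that $a^*$ and $\cD^*$ are best replies to each other. We then select the two parameters.

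\textit{Best reply to $\cD^*$.} Here $\delta^*=\ind{V_N>\lambda}$ and $q_k^*=h_k(V_k)\prod_{j=k+1}^{N-1}[1-h_j(V_j)]$. The $q_k^*$ sum to 1 since $h_0(0)=1$. Backward induction with \eqref{eq:g} and \eqref{eq:u} gives
\begin{equation}
\Exp_0\Big[\delta^*\prod_{j=k}^{N-1}[1-h_j(V_j)]\,\Big|\,\cF_k\Big]=u_k(V_k),
\quad\text{and so}\quad r_k^*=h_k(V_k)g_k(Z_k).
\label{eq:rstar}
\end{equation}
We claim that, for every $a\in\cA_K$,
\begin{equation}
a_k(r_k^*-p)\ge a_k^*(r_k^*-p).
\label{eq:slack}
\end{equation}
If $V_k>K\pi_k$, then $r_k^*=0$ and $a_k^*=K\pi_k$ is the largest allowed value. If $b_k<V_k\le K\pi_k$, then $r_k^*=p$. If $V_k\le b_k$, then $r_k^*=g_k(b_k)$ and $a_k^*=b_k$. In this last case $g_k(b_k)>p$ forces $b_k=\pi_k$ by continuity, while $g_k(b_k)<p$ forces $b_k=K\pi_k$. So \eqref{eq:slack} always holds.

\textit{Best reply to $a^*$.} Define
\begin{equation}
F(a,\lambda,p)=\Exp_\infty\Big[\Big(\max_ka_kL_k^N-\lambda\Big)^+\Big]+\lambda\alpha-p\sum_k\Exp_\infty[a_k].
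\end{equation}
By \eqref{eq:model}, $\sum_k\Exp_\infty[a_kr_k]=\Exp_\infty[\delta\sum_kq_ka_kL_k^N]\le\Exp_\infty[\delta\max_ka_kL_k^N]$. Therefore, for any $\cD$ and $a$,
\begin{equation}
\sum_k\Exp_\infty[a_k(r_k-p)]+\lambda(\alpha-\Exp_\infty[\delta])\le F(a,\lambda,p).
\label{eq:np}
\end{equation}
Equality holds for the pair $(\cD^*,a^*)$. Indeed, we always have $a_k^*L_k^N\le Z_kL_k^N\le V_N$. If $q_k^*>0$, then $V_k\le K\pi_k$, so that $a_k^*=Z_k$. Also $h_j(V_j)<1$ for $k<j<N$, so that $Z_j=V_j$ for these $j$. Hence $a_k^*L_k^N=V_N$. This shows that $\max_ka_k^*L_k^N=V_N$ and that $q^*$ is concentrated on the maximizers, which yields the equality.

Applying \eqref{eq:np} to $\cD^*$ and then using \eqref{eq:slack}, we conclude that
\begin{equation}
F(a,\lambda,p)\ge F(a^*,\lambda,p)\quad\text{for all }a\in\cA_K.
\label{eq:Fmin}
\end{equation}

\textit{Selection of the parameters.} For $p\ge0$ let $\Psi(p)$ be the infimum of $F(a,\lambda,p)$ over $a\in\cA_K$ and $\lambda\ge0$. This is a Lipschitz function of $p$. From $x^+\ge\alpha x$ we get $\Psi(0)\ge\alpha\pi_0>0$. Bounding the maximum by the sum, we get $\Psi(1)\le F(\pi,0,1)\le0$. Fix $p\in(0,1]$ with $\Psi(p)=0$.

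The function $\lambda\mapsto\inf_aF(a,\lambda,p)$ is Lipschitz and tends to infinity, so it attains its minimum at some $\lambda\ge0$. Construct $V_N$ and $a^*$ from this pair. By \eqref{eq:Fmin} we have $F(a^*,\lambda,p)=0$. With $a^*$ held fixed, $\lambda$ must therefore minimize
\[
x\mapsto\Exp_\infty[(V_N-x)^+]+x\alpha,\qquad x\ge0.
\]
Since $V_N=Z_{N-1}\ell_N$ is positive and has no atoms, this function has the continuous derivative $\alpha-\Pro_\infty(V_N>x)$, which is negative at $x=0$. It follows that $\lambda>0$ and that the first equation in \eqref{eq:calib} holds. Given the first equation, the second is equivalent to $F(a^*,\lambda,p)=0$.

\textit{Optimality and uniqueness.} Take any pair that satisfies \eqref{eq:calib}, so that $F(a^*,\lambda,p)=0$. Then \eqref{eq:np} with $a=a^*$ gives the left inequality in \eqref{eq:saddle}. The case of equality in \eqref{eq:np} gives $\sum_k\Exp_\infty[a_k^*(r_k^*-p)]=0$, and \eqref{eq:slack} then gives the right inequality. Finally, any solution $\cD$ has $\cP(\cD,a^*)\ge p$, so it attains equality in \eqref{eq:np} for $a=a^*$. This requires $\delta\,(V_N-\lambda)=(V_N-\lambda)^+$, that is $\delta=\delta^*$, almost surely.
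\end{IEEEproof}

\textit{Remark 1:} For $K=1$ the middle range in \eqref{eq:h} is empty and we recover \eqref{eq:source}. For $K>1$ the least favorable prior depends on the whole past, yet the detector needs only the $N$ constants $b_k$. The reason is that $a_k^*$ exceeds $b_k$ at most by the amount that makes time $k$ \textit{tie} with the best earlier candidate. The maximum is unchanged, but it can now be attained several times.

\textit{Remark 2:} Randomized estimators are admitted in \cite{M09}, where they serve only to break ties and may do so arbitrarily. Here every tie-breaking rule performs equally well against $a^*$. The particular rule \eqref{eq:h} is what protects us against the other mechanisms.

\subsection{Special Case: No Prior Knowledge}
When $K=\infty$ we can treat every tolerance $m$. For a known prior, the optimum detector of \cite{M09} sums the likelihood ratios over a sliding window of length $w$. The min-max detector instead uses only one of them in every $w$.

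\begin{corollary}\label{cor:grid}
In the independent case with $K=\infty$ and $m\ge0$, let $n=\lceil N/w\rceil$ and $k_j=N-1-(n-j)w$ for $1\le j\le n$. The value of \eqref{eq:problem} never exceeds $1/n$. For each $p\in(0,1/n)$ there are constants $b_j>0$ such that the test
\begin{equation}
\max_{1\le j\le n}b_jL_{k_j}^N\hyptest1,
\label{eq:grid}
\end{equation}
combined with a last-success estimator, solves \eqref{eq:problem} with value $p$ at its own false alarm level $\alpha(p)$.
\end{corollary}

\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:coins}(i) with $T=N$ and $e_k$ constant for $k<N$.

For the second, run \eqref{eq:g}--\eqref{eq:V} over the stages $j=1,\ldots,n$, with $\lambda=1$, with the likelihood ratios $L_{k_j}^{k_{j+1}}$ (where $k_{n+1}=N$), and with $(0,\infty)$ in place of $[\pi_k,K\pi_k]$. By induction $g_j(0+)=0$ and $g_j(\infty)=1-(n-j)p>p$, so $b_j\in(0,\infty)$ and $g_j(b_j)=p$. By \eqref{eq:rstar}, the $\Pro_0(\cdot|\cF_{k_j})$-probability of deciding $\bH_1$ with the last success at stage $j$ is exactly $p$. In that event report $\hat\tau=(k_j-m)^+$. Every $k<N$ lies in some interval $(k_j-w,k_j]$, and conditioning on $\cF_k$ gives $r_k\ge p$.

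Now let $a^*$ equal $Z_j$ at time $k_j$ and vanish at all other times. An estimate is within $m$ of at most one $k_j$, so \eqref{eq:np} remains true for $a^*$, again with equality for our structure. With $\alpha=\alpha(p)$ this gives $F(a^*,1,p)=0$, and so no structure of level $\alpha(p)$ exceeds $p$ against $a^*$.
\end{IEEEproof}

\textit{Remark 3:} The same inequality shows that $\alpha(p)$ is the smallest level at which $p$ can be guaranteed. Since structures can be mixed, $\alpha(p)$ is convex, and blind guessing gives $\alpha(p)\le np$. The corollary therefore covers all levels below $\lim_{p\uparrow1/n}\alpha(p)$. At the remaining levels the value is $1/n$.

\subsection{Discussion}
Corollary~\ref{cor:grid} says that, on a record of fixed length, an unrestricted mechanism reduces us to the accuracy of a blind guess. There are two ways to do better. We can bound the influence of the data, and the next section evaluates the outcome. Or we can stop sampling soon after the change, which is the subject of Section~\ref{sec:seq}.

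\section{Examples}\label{sec:examples}
In this section we consider the i.i.d.\ case with $\pi_k=1$, $K<\infty$ and $I=\Exp_0[\log\ell_1]<\infty$. We use standard facts on random walks \cite[Ch.~XII]{Feller}. From now on $V_k$ and $Z_k$ denote the ordinary CUSUM statistics
\begin{equation}
V_0=0,\qquad Z_k=\max\{V_k,1\},\qquad V_{k+1}=Z_k\ell_{k+1}.
\label{eq:cusum}
\end{equation}

\subsection{Long Records}
Let $M=\sup_{n\ge0}L_0^n$, $\sigma=\inf\{n\ge1:L_0^n\le1\}$ and $\kappa=\Pro_\infty(M=1)\Pro_0(\sigma=\infty)$. The constant $\kappa>0$ is the limiting probability that the maximum likelihood estimate of a deterministic changepoint is exact \cite{Hinkley}.

\begin{theorem}\label{th:long}
For every $\alpha$ and $K$, as $N\to\infty$ the value of \eqref{eq:problem} converges to
\begin{equation}
p=\frac{\kappa}{\Exp_\infty[\min\{K,M\}]}\ge\frac{\kappa}{1+\log K}.
\label{eq:limit}
\end{equation}
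\end{theorem}

\begin{IEEEproof}
The inequality follows from the martingale bound $\Pro_\infty(M>x)\le1/x$. By time reversal, $Z_k$ has under $\Pro_\infty$ the law of $\max_{n\le k}L_0^n$, so it increases in distribution to $M$. Splitting $V_N=\max_kL_k^N$ according to its maximizer and using \eqref{eq:model},
\begin{equation}
\Exp_\infty[V_N]=\sum_{k=0}^{N-1}\Pro_\infty(Z_k=1)\,\Pro_0(\sigma\ge N-k)=\kappa N+o(N).
\label{eq:EV}
\end{equation}
For $a_k=\min\{K,Z_k\}$ we have $a_kL_k^N\le V_N$. Hence every $\cD$ satisfies $\cP(\cD,a)\le\Exp_\infty[V_N]/\sum_k\Exp_\infty[a_k]$, and this bound tends to $p$.

For the opposite direction, note that $Z_k$ regenerates at its visits to 1, and that $Z_n=L_0^n$ for $n<\sigma$. For $\psi\ge0$, the regenerative formula for the limit law gives $\Exp_\infty[\psi(M)]=\Pro_\infty(M=1)\Exp_\infty[\sum_{n<\sigma}\psi(L_0^n)]$. Under $\Pro_0$ the mean number of cycles is $1/\Pro_0(\sigma=\infty)$. Changing measure within a cycle, we obtain
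\begin{equation}
\Exp_\infty[\psi(M)]=\kappa\,\Exp_0\Big[\sum_{k\ge0}\psi(Z_k)/Z_k\Big].
\label{eq:cycle1}
\end{equation}
On $[1,\infty)$ define the nonincreasing function
\begin{equation}
e(z)=p\ind{z\le K}+s\ind{z=1},
\label{eq:e}
\end{equation}
with $s=pK\,\Pro_\infty(M>K)/\Pro_\infty(M=1)$. Then $\Exp_\infty[Me(M)]=p\,\Exp_\infty[\min\{K,M\}]=\kappa$, so $\Exp_0[\sum_ke(Z_k)]=1$ by \eqref{eq:cycle1}. Starting the recursion from a value above 1 can only decrease this sum. Lemma~\ref{lem:coins}(ii) therefore applies with $T=N$ and $e_k=e(Z_k)\ind{k<N}$.

Combine the resulting estimator with the test $V_N>N/\alpha$, which meets the constraint because $\Exp_\infty[V_N]\le N$. Since $V_N\ge L_k^N$, we have $r_k\ge e(Z_k)-\Pro_0(L_0^{N-k}\le N/\alpha)$. By the law of large numbers the subtracted terms add up to $o(N)$. Moreover, for $a\in\cA_K$,
\begin{equation}
a_k[e(Z_k)-p]\ge s\ind{Z_k=1}-pK\ind{Z_k>K}.
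\label{eq:balance}
\end{equation}
The right side has nonnegative $\Pro_\infty$-mean, because $Z_k$ is stochastically smaller than $M$. The denominator in \eqref{eq:perf} is at least $N$, so $\cP(\cD,a)\ge p-o(1)$ uniformly in $a$.
\end{IEEEproof}

\subsection{MAP Estimation}
One might hope to make \eqref{eq:source} robust simply by tuning its prior. By Theorem~\ref{th:main} this works for the detector. Comparison of the next bound with \eqref{eq:limit} shows that it cannot work for the estimator when $K$ and $N$ are large.

\begin{proposition}
There is a constant $A$, depending only on $f_0$ and $f_\infty$, with the following property. For any weights $c_k>0$, any structure that uses $\hat\tau=\arg\max_kc_kL_k^N$ satisfies
\begin{equation}
\inf_{a\in\cA_K}\cP(\cD,a)\le A\Big(\frac1K+\frac1N\Big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Since $\log\ell_1$ is not constant, there is $t$ with $\log t>I$ and $\xi=\Pro_\infty(\ell_1>t)>0$. The time $\rho=\inf\{j\ge1:L_0^j\le t^j\}$ has finite $\Pro_0$-mean, because the walk $\log L_0^j-j\log t$ has negative drift.

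Let $S=\{1\le k<N:c_k\le tc_{k-1}\}$. Take $a_k=K$ if $k\in S$ and $\ell_k>t$, and $a_k=1$ otherwise. In the former event time $k-1$ beats time $k$, so $r_k=0$. The numerator of \eqref{eq:perf} is thus at most $\sum_k\Pro_k(\hat\tau=k)$.

Let $k'$ be the first element of $S\cup\{N\}$ that exceeds $k$. The event $\hat\tau=k$ requires $L_k^{k+j}\ge c_{k+j}/c_k>t^j$ for $1\le j<k'-k$. Hence $\Pro_k(\hat\tau=k)\le\Pro_0(\rho\ge k'-k)$, and the numerator is at most $(|S|+1)\Exp_0[\rho]$. The denominator equals $N+(K-1)\xi|S|\ge\max\{N,K\xi|S|\}$. The claim follows with $A=\Exp_0[\rho]/\xi$.
\end{IEEEproof}

\subsection{Exponential Samples}
Let the samples be exponential, with the mean changing from 1 to $\beta>1$, so that $I=\beta-1-\log\beta$. Under $\Pro_0$ the overshoot of $\log L_0^n$ over any nonnegative level is exponential with mean $\beta-1$. A change of measure then gives $\Pro_\infty(M>x)=1/(\beta x)$ for $x\ge1$. By duality $\Pro_0(\sigma=\infty)$ is the reciprocal of the mean first ascending ladder epoch, and this mean is $(\beta-1)/I$ by Wald's identity. Thus $\kappa=I/\beta$ and the limit \eqref{eq:limit} equals
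\begin{equation}
\frac{I}{\beta+\log K}.
\end{equation}
For the maximum likelihood estimator take $a_k=K$ when $Z_k>1$ and $a_k=1$ otherwise. Since $r_k=0$ when $Z_k>1$, the numerator of \eqref{eq:perf} is at most \eqref{eq:EV}, and the limiting guarantee is at most $I/(\beta+K-1)$. For $\beta=10$ the two expressions give:
\begin{center}
\begin{tabular}{l|cccc}
$K$&1&10&100&1000\\\hline
Min-max scheme&0.670&0.544&0.459&0.396\\
Maximum likelihood (upper bound)&0.670&0.352&0.061&0.007
\end{tabular}
\end{center}

\section{Application to Sequential Changepoint Detection}\label{sec:seq}
A sequential structure $\cD=\{T,\hat\tau\}$ consists of a stopping time $T\ge1$ and a possibly randomized estimate based on the first $T$ samples. We now put $r_k=\Pro_k(T<\infty,~|\hat\tau-k|\le m\,|\,\cF_k)$. The probability of correct localization, given that the alarm is not false, is
\begin{equation}
\cP(\cD,a)=\frac{\Exp_\infty[\sum_{k<T}a_kr_k]}{\Exp_\infty[\sum_{k<T}a_k]}.
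\label{eq:perfseq}
\end{equation}
We take $\pi_k=1$ for all $k\ge0$. This describes rare changes: if $K$ and $\Exp_\infty[T]$ are finite and the change is triggered with probabilities $\eta_k=\epsilon a_k$, then by dominated convergence \eqref{eq:perfseq} is the limit of the conditional probability as $\epsilon\to0$.

\subsection{Lorden's Delay as a Localization Probability}
The measure \eqref{eq:perfseq} contains no penalty for stopping late. Nevertheless, its min-max value is determined by the detection delay. The following theorem needs neither independence nor the absence of atoms.

\begin{theorem}\label{th:identity}
For every stopping time $T\ge1$ and every tolerance $m\ge0$,
\begin{equation}
\max_{\hat\tau}\inf_{a\in\cA_\infty}\cP(\{T,\hat\tau\},a)=\frac1{\cJ_m(T)},\qquad
\cJ_m(T)=\sup_{k\ge0}\esssup\Exp_k\left[\left\lceil\frac{(T-k)^+}{2m+1}\right\rceil\,\Big|\,\cF_k\right].
\end{equation}
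In particular, the best guaranteed probability of exact localization is $1/\cJ(T)$.
\end{theorem}

\begin{IEEEproof}
An estimator guarantees the value $p>0$ if and only if it satisfies \eqref{eq:target} with $e_k=p\ind{T>k}$. For this choice
\[
Y_k=p\,\Exp_0\big[\lceil(T-k)^+/w\rceil\,\big|\,\cF_k\big].
\]
By Lemma~\ref{lem:coins}(i) and \eqref{eq:model}, it is necessary that $p\cJ_m(T)\le1$. Conversely, if $p\cJ_m(T)\le1$, then $Y_k\le1$ and $T$ is finite $\Pro_0$-almost surely. We also have $Y_k'\le Y_k$, because $\lceil(T-k)^+/w\rceil$ is nonincreasing in $k$. Lemma~\ref{lem:coins}(ii) supplies the estimator.
\end{IEEEproof}

\subsection{Optimality of the CUSUM Test}
We return to the i.i.d.\ case with $m=0$ and optimize the stopping time as well. For $\gamma>1$ the problem is
\begin{equation}
\sup_{\cD}\inf_{a\in\cA_K}\cP(\cD,a),\quad\text{subject to }\gamma\le\Exp_\infty[T]<\infty.
\label{eq:problemseq}
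\end{equation}
The CUSUM stopping time is $T_\nu=\inf\{n\ge1:V_n\ge\nu\}$, with $V_n$ as in \eqref{eq:cusum}. It has geometric tails under both regimes, since $\ell_1>1$ with positive probability. Because there are no atoms, $\Exp_\infty[T_\nu]$ is continuous in $\nu>0$, and it is nondecreasing with limits 1 and $\infty$.

We need an optimal stopping property of $T_\nu$ that is due to Moustakides \cite{M86}. We include a short proof of the form we use.

\begin{lemma}\label{lem:stop}
Let $\varphi$ be bounded and nonincreasing. Among stopping times with $\Exp_\infty[T]=\Exp_\infty[T_\nu]$, the quantity $\Exp_\infty[\sum_{k<T}\varphi(V_k)]$ is maximized by $T_\nu$.
\end{lemma}

\begin{IEEEproof}
Let $C(v)=\Exp_\infty[\sum_{k<T_\nu}(\varphi(V_k)-c)\,|\,V_0=v]$, with the constant $c$ chosen so that $C(\nu)=0$. The function $C$ is bounded and satisfies
\begin{equation}
C(v)=\varphi(v)-c+\Exp_\infty\big[C(\min\{\nu,\max\{v,1\}\ell_1\})\big].
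\label{eq:poisson}
\end{equation}
Run the recursion, capped at $\nu$, from two points $v\le v'$ with the same samples. The paths stay ordered and merge no later than the time $T_\nu$ of the lower one. Iterating \eqref{eq:poisson} along both paths gives $C(v)\ge C(v')$. Consequently $C(\min\{\nu,v\})=C(v)^+$.

By \eqref{eq:poisson}, the process $\sum_{k<n}(\varphi(V_k)-c)+C(V_n)^+$ is then a supermartingale with bounded increments. Optional stopping yields $\Exp_\infty[\sum_{k<T}\varphi(V_k)]\le C(0)+c\,\Exp_\infty[T]$, with equality for $T_\nu$.
\end{IEEEproof}

\begin{theorem}\label{th:cusum}
In the i.i.d.\ case let $\nu$ satisfy $\Exp_\infty[T_\nu]=\gamma$. For every $K\in[1,\infty]$ the value of \eqref{eq:problemseq} is $p=1/G_\nu$, where
\begin{equation}
G_\nu=\Exp_0\Big[\sum_{k<T_\nu}\min\{1,K/Z_k\}\Big].
\label{eq:G}
\end{equation}
It is attained by the following structure.

{\it Step\,1}: Stop at the CUSUM time $T_\nu$.

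{\it Step\,2}: Report the time of the last success among coins with probabilities $h(Z_k)$, $k<T_\nu$, where
\begin{equation}
h(z)=\frac{e(z)}{1-y(z)+e(z)},\qquad y(z)=\Exp_0\Big[\sum_{k<T_\nu}e(Z_k)\,\Big|\,Z_0=z\Big],
\label{eq:hseq}
\end{equation}
and $0/0=0$. Here $e$ has the form \eqref{eq:e}, with $s=0$ if $K=\infty$ and otherwise
\begin{equation}
s=pK\,\frac{\Exp_\infty[\sum_{k<T_\nu}\ind{Z_k>K}]}{\Exp_\infty[\sum_{k<T_\nu}\ind{Z_k=1}]}.
\label{eq:s}
\end{equation}
\end{theorem}

\begin{IEEEproof}
We start with the analog of \eqref{eq:cycle1}. Let $\zeta$ be the first $n\ge1$ with $L_0^n\le1$ or $L_0^n\ge\nu$, and let $B=\{L_0^\zeta\ge\nu\}$. The CUSUM run consists of independent copies of this cycle, repeated until $B$ occurs. For $\psi\ge0$ put $Q=\Exp_\infty[\sum_{n<\zeta}\psi(L_0^n)]=\Exp_0[\sum_{n<\zeta}\psi(L_0^n)/L_0^n]$. By Wald's identity, the corresponding sums over the whole run have means $Q/\Pro_\infty(B)$ and $Q/\Pro_0(B)$. Since $\Exp_\infty[V_{T_\nu}]=\Exp_\infty[L_0^\zeta|B]=\Pro_0(B)/\Pro_\infty(B)$, we obtain
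\begin{equation}
\Exp_\infty\Big[\sum_{k<T_\nu}\psi(Z_k)\Big]=\Exp_\infty[V_{T_\nu}]\;\Exp_0\Big[\sum_{k<T_\nu}\psi(Z_k)/Z_k\Big].
\label{eq:cycle2}
\end{equation}

\textit{The structure guarantees $p$.} By the choice of $s$, the functions $\psi(z)=ze(z)$ and $\psi(z)=p\min\{K,z\}$ give the same left side in \eqref{eq:cycle2}. Comparing the right sides, we find $y(1)=pG_\nu=1$. A larger starting point raises the path of $Z_k$ and shortens the run. As $e$ is nonnegative and nonincreasing, it follows that $y(z)\le1$ for all $z\ge1$.

Apply Lemma~\ref{lem:coins}(ii) with $e_k=e(Z_k)\ind{T_\nu>k}$. Then $Y_k=y(Z_k)\ind{T_\nu>k}$ and $Y_k'=Y_k-e_k$, so the coins are those of \eqref{eq:hseq}, and $r_k\ge e(Z_k)$ on $\{T_\nu>k\}$. For $K=\infty$ this already says $r_k\ge p$. For finite $K$ we sum \eqref{eq:balance} over $k<T_\nu$. By \eqref{eq:s} the right side has zero $\Pro_\infty$-mean, so $\cP(\cD,a)\ge p$ for all $a\in\cA_K$.

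\textit{No structure guarantees more.} Let $\cD=\{T,\hat\tau\}$ satisfy the constraint, and let $q_k$ be the probability of $\hat\tau=k$ given the data. Choose $\nu'\ge\nu$ with $\Exp_\infty[T_{\nu'}]=\Exp_\infty[T]$. Put $K'=\min\{K,\max\{\nu',1\}\}$ and consider the mechanism $a_k=\min\{K',Z_k\}$, which belongs to $\cA_K$. For $k<T$ we have $a_kL_k^T\le V_T$, and therefore
\begin{equation}
\Exp_\infty\Big[\sum_{k<T}a_kr_k\Big]=\Exp_\infty\Big[\sum_{k<T}q_ka_kL_k^T\Big]\le\Exp_\infty[V_T]\le\Exp_\infty\Big[\sum_{k<T}(1-V_k)^+\Big].
\label{eq:num}
\end{equation}
The last step uses $\Exp_\infty[V_{k+1}|\cF_k]=V_k+(1-V_k)^+$, optional stopping at $\min\{T,n\}$, and Fatou's lemma. For $T_{\nu'}$ this step is an equality, because the stopped process is dominated by the integrable variable $V_{T_{\nu'}}$.

Now use Lemma~\ref{lem:stop} twice, with $\varphi(v)=(1-v)^+$ for the numerator of \eqref{eq:perfseq} and with $\varphi(v)=-\min\{K',\max\{v,1\}\}$ for the denominator. For $k<T_{\nu'}$ we have $\min\{K',Z_k\}=\min\{K,Z_k\}$. Hence
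\begin{equation}
\cP(\cD,a)\le\frac{\Exp_\infty[V_{T_{\nu'}}]}{\Exp_\infty[\sum_{k<T_{\nu'}}\min\{K,Z_k\}]}=\frac1{G_{\nu'}}\le\frac1{G_\nu},
\end{equation}
where the equality is \eqref{eq:cycle2} and the last inequality follows from $T_{\nu'}\ge T_\nu$.
\end{IEEEproof}

\textit{Remark 4:} The optimum stopping time does not depend on $K$, and by \cite{M86} it also minimizes Lorden's delay. Optimum localization is thus obtained with no sacrifice in worst-case speed. For $K=1$, Step\,2 is the maximum likelihood estimator and the prior is uniform. Under that prior the average \textit{delay} is minimized by the Shiryaev-Roberts rule \cite{PT}, whereas the probability of locating the change is maximized by CUSUM.

\textit{Remark 5:} For $K\ge\nu$ we have $G_\nu=\Exp_0[T_\nu]=\cJ(T_\nu)$. With $D(z)=\Exp_0[T_\nu|Z_0=z]$ denoting the usual average run length function, the coins reduce to
\begin{equation}
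h(z)=\frac1{1+D(1)-D(z)}.
\end{equation}
The estimate is renewed whenever CUSUM restarts, as in the classical rule, but also occasionally in between. Given no false alarm, it is exact with probability $1/D(1)$ regardless of how the change was triggered. The classical rule, in contrast, is always wrong when the change occurs at a time with $Z_k>1$.

\textit{Remark 6:} The mechanism that is least favorable for the delay places the change only where $Z_k=1$ \cite{Ritov}. The one that is least favorable for localization prefers the times where $Z_k$ is large. These opposite mechanisms lead to the same stopping time.

\textit{Remark 7:} For $K=\infty$ and $m>0$, Theorem~\ref{th:identity} reduces the joint problem to the minimization of $\cJ_m(T)$, which we have not carried out exactly. However, $\cJ(T)/w\le\cJ_m(T)\le(\cJ(T)+w-1)/w$. By \cite{M86}, $\cJ_m(T_\nu)$ therefore exceeds the minimum by less than 1, for every $\gamma$ and $m$.

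\section{Conclusion}
The finite-sample-size optimality of the GLR test for changepoint problems survives when the data can trigger the change. With recomputed weights, the test is the unique min-max detector for every finite bound $K$ on the influence of the data. The MAP estimator does not survive, and its place is taken by a randomized rule that runs alongside the test statistic. In the sequential setting the same approach identifies Lorden's delay with the reciprocal of a min-max localization probability, and shows that CUSUM is exactly optimum for the joint problem for every $K$. The exact solution for a positive tolerance together with $1<K<\infty$ remains open.

\end{document}
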